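# COORDINATEWISE TAIL-INDEX ANNEALING CAN BYPASS A PHASE TRANSITION THAT EVERY FIXED TAIL INDEX MUST CROSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Annealed DLPM (A-DLPM) varies the tail index of stable diffusion noise over time and improves on fixed indices in experiments. We prove that annealing can remove a phase transition when the noise is independent across coordinates. We construct one stationary, finitely dependent random field on $\mathbb Z^3$, with finitely many binary coordinates per site. Along the half-cosine schedule of A-DLPM, the best denoiser of receptive radius $r$ has excess squared risk $O(e^{-r})$ at all times, and radius $O(\log L)$ suffices to sample a torus of side $L$ in total variation. For every fixed index $\alpha\in(0,2]$, including Gaussian noise, the excess risk is $\Omega(r^{-3})$ at some noise level. Every fixed-index reverse Markov chain that updates coordinates independently from radius-$r$ windows also loses $\Omega((L/r)^3)$ nats in its variational bound, however many steps it takes. The same construction separates any two disjoint closed families of symmetric coordinatewise noise laws, provided the first contains the noiseless and uninformative laws. The results use no computational assumption. The field is designed for the purpose, and we make no claim about natural images or isotropic noise.

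## 1 INTRODUCTION

A diffusion model is built on a path of noise laws. Classical models use Gaussian noise (Ho et al., 2020), and Lévy models use stable noise with one tail index (Yoon et al., 2023; Shariatian et al., 2025). A-DLPM (Anonymous, 2026) moves the index from 1.5 to 2 along the forward process. Its accumulated noise leaves the stable family, because its characteristic exponent is strictly convex on a log–log scale. The evidence that this helps is empirical. The error bounds that motivate it (Cherkaoui et al., 2026) do not show that annealing achieves anything beyond a well-chosen fixed index.

With exact reverse kernels and exact initialization, all paths generate the same distribution. It is therefore natural to look for an advantage in the resources that the denoiser needs, and we study its receptive field. Hu et al. (2025) observed that local denoisers work early and late in generation but fail in between, where the relevant correlation length grows. They also pointed out that this transition may depend on the noise path. Rescheduling a fixed stable noise cannot avoid it, since every schedule visits the same laws. The tail index supplies a second direction in which to move.

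We show that this direction can lead around the transition. Our data encode independent bits on the edges of the cubic lattice, together with their parities around plaquettes. The encodings are sensitive to the shape of the noise. During generation, annealed noise exposes the edge bits before the parities, and the denoiser stays local. Each stable noise exposes the parities first in some layer of the data. It then passes through a topological phase, in which the mutual information on a torus falls two bits short of its volume term. Local denoisers cannot account for those two bits.

The paper makes four contributions, all for coordinatewise noise.

- **An exponential separation from all fixed indices.** On one field, excess risk $\varepsilon$ at all times needs radius $O(\log(1/\varepsilon))$ with annealing and $\Omega(\varepsilon^{-1/3})$ with any fixed index.
- **A sampling guarantee.** On that field, an explicit sampler follows the annealed marginals with logarithmic radius and polynomially many steps.
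- **Prescribed transitions.** One closed family of noise laws can be made local while every Markov noising process that visits a second, disjoint closed family has a polynomial variational gap.
- **A planar version.** For $L\times L$ images with $O(\log^3L)$ coordinates per pixel, a bounded variational gap can need radius $O(\log L)$ with annealing and $\Omega(L)$ with every fixed index.

## 2 RELATED WORK

**Heavy-tailed and annealed diffusion.** Cherkaoui et al. (2026) bound initialization and training errors for a fixed tail index. A-DLPM anneals the index of the increments, whereas Jiao et al. (2026) anneal the index of the marginals. From A-DLPM we take the schedule and the spectral-curvature identity. Other work compares noise processes by query complexity (Chen & Wang, 2026) or by statistical-physics calculations for mean-field models (Ghio et al., 2024). Montanari & Vu (2025) derive failures of Gaussian diffusion from conjectured computational gaps.

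**Local denoisers and phases.** Kamb & Ganguli (2025) relate the behavior of convolutional diffusion models to their locality. The closest work is Hu et al. (2025). Following Sang & Hsieh (2025), they show that a finite Markov length permits local denoising, and they locate a transition numerically; see also Zhang et al. (2026). Sang et al. (2025) use topological entropy as an invariant of locally reversible evolutions, and our lower bound is a quantitative form of that idea. Rebeschini & van Handel (2015) show that conditioning on noisy parities can create long-range dependence. To our knowledge, it has not been proved that changing the shape of one noise law, applied identically to all coordinates, can avoid such a transition.

**Sources of the tools.** The geometry of our phase diagram is that of the gauge–Higgs model of Fradkin & Shenker (1979). Noisy plaquette observations appear in Dennis et al. (2002), and classical topological entropy in Castelnovo & Chamon (2007). Our locality proof adapts the two-copy disagreement argument of van den Berg (1993). Our encodings are wiretap codes (Wyner, 1975), sharpened as in Sahai & Vadhan (2003). Lemma 4 is a form of the generalized area theorem (Méasson et al., 2009), and the sampler is a jump construction of the kind used by Holderrieth et al. (2025).

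## 3 LOCAL DENOISING WITH A VARIABLE NOISE LAW

Data live on $\mathbb Z^3$ or on the torus $\mathbb T_L:=(\mathbb Z/L\mathbb Z)^3$. Each site carries $\ell$ coordinates $X_i=a_ix_i$, where $x_i\in\{\pm1\}$. The $\ell$ amplitudes are positive rationals and are the same at all sites. Write $B_r:=[-r,r]^3\cap\mathbb Z^3$.

### 3.1 Noise laws

Suppose that a coordinate $ax$ is observed as $y$ after adding noise with a symmetric density $k$. A sufficient statistic for $x$ is
$$m:=\frac{k(y-a)-k(y+a)}{k(y-a)+k(y+a)}.$$
Its conditional law has the form
$$\Pr(m\in\mathrm dv\mid x)=(1+xv)\,\nu_a(\mathrm dv),\tag{1}$$
where $\nu_a$ is a symmetric probability measure on $[-1,1]$.

We call any family $W=(\nu_a)_{a\in\mathbb Q_{>0}}$ of such measures a *noise law*. It acts independently on all coordinates. The space $\mathcal W$ of noise laws is compact and metrizable in the product weak topology. It contains the *clean* law, with $|m|=1$, and the *void* law, with $m=0$.

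In a *Markov noising process* $(Y_t)_{0\le t\le1}$, the coordinates evolve as independent Markov processes, with kernels that depend only on the amplitude. We require that $Y_0=X$, that $Y_1$ is constant, and that the channel $X\mapsto Y_t$ is described by a noise law $W_t$ that is continuous in $t$. The process is *regular* if $\int(1-m^2)^{-1}\mathrm d\nu_a<\infty$ for all $a$ and all $t>0$.

### 3.2 Fixed and annealed tail indices

The *fixed-index process* adds to each coordinate a symmetric $\alpha$-stable Lévy process at time $t/(1-t)$. Other fixed-index schedules differ from it by a time change and a deterministic rescaling. It is regular: the ratio $k(y-a)/k(y+a)$ is bounded for $\alpha<2$, and the Gaussian integral is finite.

For annealing we use the continuous-time standard schedule of A-DLPM:
$$\alpha(t):=1.5+\frac{1-\cos\pi t}{4},\qquad q(t)\propto\cos^2\Big(\frac{t+0.008}{1.008}\frac\pi2\Big),\qquad q(0)=1.$$
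Set $\beta:=-\partial_t\log q$ and $K(s,t):=\exp\{-\int_s^t\beta/\alpha\}$. Dividing the state by its signal coefficient $\gamma(t)$ gives $Y_t=X+N_t$. The coordinates of $N_t$ are independent, with characteristic function $e^{-\Phi_t(\rho)}$, where
$$\Phi_t(\rho):=\int_0^t\beta(s)\Big(\frac{K(s,t)|\rho|}{\gamma(t)}\Big)^{\alpha(s)}\mathrm ds.\tag{2}$$
The *signal-corrected version*, used by A-DLPM, has $\gamma(t)=q(t)^{1/\alpha(t)}$. The *Markov version* has $\gamma(t)=K(0,t)$, so that $N_t$ has independent increments.

### 3.3 Two measures of locality

On $\mathbb Z^3$, the least excess squared risk per site of a radius-$r$ denoiser is
$$\mathcal R_r(W):=\sum_{i\text{ at }0}\mathbb E\big(\mathbb E[X_i\mid Y]-\mathbb E[X_i\mid Y_{B_r}]\big)^2.$$
A path has a *locality transition* if $\sup_t\mathcal R_r(W_t)$ does not decay exponentially in $r$.

For a Markov noising process on $\mathbb T_L$, a *radius-$r$ reverse chain* uses a grid $0=t_0<\dots<t_N=1$. It draws the coordinates of $Y_{t_{k-1}}$ independently given $Y_{t_k}$, each from an arbitrary kernel that sees the radius-$r$ window around its site. The *variational gap* is the infimum, over all grids and kernels, of the KL divergence from the forward joint law to the reverse joint law. Equivalently, it is the best negative evidence lower bound minus the entropy of the data.

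For our fields and $L\ge2r+2$, the gap equals $L^3\Delta_r$, where $\Delta_r$ does not depend on $L$ (Proposition 5).

### 3.4 The data

A *gadget* $g$ consists of a binary linear code $\mathcal C$, a word $v_0\notin\mathcal C$, and a vector of amplitudes. It encodes a bit $u$ by drawing $v$ uniformly from $uv_0+\mathcal C$ and emitting $(a_i(-1)^{v_i})_i$.

Let $m_g$ be the posterior mean of $(-1)^u$ given the noisy output, for uniform $u$. Flipping signs along $v_0$ exchanges the two cosets, so $m_g$ is again the output of a channel of the form (1). The *visibility* of the gadget is $s_g(W):=\mathbb Em_g^2\in[0,1]$.

Each site owns the three edges and three plaquettes whose least corner it is. We call edges and plaquettes *cells*. Put independent fair bits $z$ on the edges. For a plaquette $f$, let $z(f):=(\mathrm dz)(f)$ be the sum of its four edge bits modulo 2.

A *gauge field* encodes each edge bit with a gadget $g_{\rm e}$ and each plaquette bit with a gadget $g_{\rm p}$, using independent randomness. A *stack* places finitely many independent gauge fields on the same lattice. A stack is stationary, and sets of sites at $\ell^\infty$ distance at least 2 are independent. Its law on $B_r$ is the same on $\mathbb Z^3$ and on every $\mathbb T_L$ with $L\ge2r+2$.

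## 4 WHAT CAN ANNEALING AVOID?

**Theorem 1 (Annealing bypasses the transition).** *There is a stack of gauge fields, with constants $C,c>0$, such that the following hold for coordinatewise noise and all $r\ge1$.*

1. *Both annealed versions satisfy $\sup_t\mathcal R_r(W_t)\le Ce^{-r}$. The Markov version satisfies $\Delta_r\le Ce^{-r/2}$.*
2. *For either version and every $\varepsilon\in(0,1/2)$, the sampler of Appendix E generates the field on $\mathbb T_L$ within total variation $\varepsilon$. It takes $\mathrm{poly}(L/\varepsilon)$ steps and calls only the optimal denoisers of radius $O(\log(L/\varepsilon))$.*
3. *For every fixed $\alpha\in(0,2]$, there is $c_\alpha>0$ such that*
$$\sup_t\mathcal R_r(W_t)\ge c_\alpha r^{-3},\qquad\Delta_r\ge cr^{-3}.$$

The constant $c$ does not depend on $\alpha$. A variational gap of one nat on $\mathbb T_L$ therefore needs radius $\Omega(L)$, even if the fixed index is tuned to $L$. Markov annealing reaches it with radius $O(\log L)$.

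Parts 1 and 3 follow from a statement about arbitrary noise laws.

**Theorem 2 (Prescribed transitions).** *Let $\mathcal A,\mathcal B\subset\mathcal W$ be disjoint, nonempty and closed, and let $\mathcal A$ contain the clean and void laws. There is a stack of gauge fields with the following properties for all $r\ge1$.*

1. *$\sup_{W\in\mathcal A}\mathcal R_r(W)\le Ce^{-r}$. Every Markov noising process that stays in $\mathcal A$ has $\Delta_r\le Ce^{-r/2}$.*
2. *Every Markov noising process that visits $\mathcal B$ has $\Delta_r\ge cr^{-3}$, where $c>0$ is absolute. If the process is regular, then also $\sup_t\mathcal R_r(W_t)\ge c'r^{-3}$, with $c'>0$ depending on the process and the stack.*

For example, let $\mathcal A$ be any continuous schedule from clean to void, and let $\mathcal B$ be the complement of an open neighborhood of it. For some data, that schedule is local while every regular Markov process that leaves the neighborhood has a transition. Annealing can therefore also be the wrong choice.

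The proof distinguishes three regimes for the visibilities $s_{\rm e}$ and $s_{\rm p}$ of the two gadgets. Here $\varepsilon_0$ is a small absolute constant.

| Regime | Condition | Gauge–Higgs name |
|---|---|---|
| (a) | $s_{\rm p}\le\varepsilon_0$ | confined |
| (b) | $s_{\rm e}\ge1-\varepsilon_0$ | Higgs |
| (c) | $s_{\rm e}\le\varepsilon_0$ and $s_{\rm p}\ge1-\varepsilon_0$ | deconfined |

Denoising is local in all three regimes (Proposition 7). Regimes (a) and (b) overlap, so a path can run from void to clean inside their union. In regime (c), the mutual information on a torus has the constant term $-2\log2$ (Proposition 8). The area formula expresses this information as an integral of denoising errors along the path. Local errors contribute only a multiple of the volume, so the constant term forces a failure of locality.

It remains to place $\mathcal A$ in (a) or (b) and each point of $\mathcal B$ in (c) for some layer (Lemma 6). In Theorem 1, spectral curvature makes this possible by keeping the annealed laws away from the stable ones.

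The planar analogue uses gadgets that grow slowly with the image.

**Corollary 3 (Images).** *For every large $L$, there is a translation-invariant law on $(\mathbb Z/L\mathbb Z)^2$ with $O(\log^3L)$ coordinates per pixel and the following properties for coordinatewise noise. Markov annealing has variational gap at most 1 at radius $O(\log L)$. Every fixed index has gap at least $c(L/r)^2$ for $1\le r\le L/2-1$.*

## 5 CONCLUSION

Varying the tail index can change the order in which parts of the data become visible. On a single stationary field, this lets the half-cosine schedule avoid a locality transition that Gaussian noise and every stable noise must cross.

**Scope of the results.** A-DLPM shares one random scale across the whole sample, whereas we draw an independent scale for each coordinate. We use unclipped noise, squared loss and a jump sampler, so the theorems do not analyze its implemented algorithm. The number of coordinates per site comes from a compactness argument and may be very large. The lower bounds concern denoising risk and the variational objective. They do not exclude all local generators, since the field is itself a local function of independent bits. We do not know whether the exponent 3 is optimal, or whether one finitely dependent planar field can replace the family in Corollary 3.

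# APPENDIX

The proofs appear in the order in which they are used.

- Appendix A proves the area formula and computes the variational gap.
- Appendix B constructs the gadgets.
- Appendix C proves locality and the two-bit deficit.
- Appendix D proves the separations.
- Appendix E gives the sampler.

## A NOTATION AND THE AREA FORMULA

For $j\ge1$, set $M_j(\nu):=\int m^{2j}\mathrm d\nu$ and $w_j:=1/(2j(2j-1))$. We use two elementary facts.

*Continuity.* Consider finitely many coordinates, and let $\varphi(x)\in[-1,1]$. Put $F_\varphi(m):=\mathbb E[\varphi(x)\prod_i(1+m_ix_i)]$. Then
$$\mathbb E\big(\mathbb E[\varphi\mid Y]\big)^{2j}=\int\frac{F_\varphi^{2j}}{F_1^{2j-1}}\,\mathrm d\textstyle\bigotimes_i\nu_i.$$
Since $|F_\varphi|\le F_1$, the integrand extends continuously by zero. These moments are therefore continuous in the channels. In particular, $s_g$ is continuous on $\mathcal W$.

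*Comparison.* Let $|\xi|\le1$, let $\xi'$ be a conditional expectation of $\xi$, and put $v:=\mathbb E(\xi-\xi')^2\le1$. Jensen's inequality and Taylor's formula give
$$0\le w_j\big(\mathbb E\xi^{2j}-\mathbb E\xi'^{2j}\big)\le\min\{w_j,v/2\},\qquad\sum_j\min\{w_j,v/2\}\le\sqrt v.\tag{3}$$
For the last bound, split the sum at $J=\lfloor v^{-1/2}\rfloor$ and use $\sum_{j>J}w_j\le1/(4J)$.

**Lemma 4 (Area formula).** *Let $x\in\{\pm1\}^n$ have any law. Observe $x_i$ through a channel $\nu_i(t)$ that is continuous in $t$, with each $M_j(\nu_i(t))$ monotone in $t$. Let $\xi_i(t)$ be the posterior mean of $x_i$ given all outputs except the $i$th. Then the mutual information $I(t)$ between $x$ and the outputs satisfies*
$$I(t_1)-I(t_0)=\sum_i\sum_jw_j\int_{t_0}^{t_1}\big(1-\mathbb E\xi_i(t)^{2j}\big)\,\mathrm dM_j(\nu_i(t)).$$

*Proof.* A sign with mean $\xi$, observed through $\nu$, yields the information
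$$\int(1+m)\log(1+m)\,\mathrm d\nu-\int(1+\xi m)\log(1+\xi m)\,\mathrm d\nu=\sum_jw_j(1-\xi^{2j})M_j(\nu).\tag{4}$$
By the chain rule, replacing only the $i$th channel changes $I$ by $\sum_jw_j(1-\mathbb E\xi_i^{2j})$ times the change in $M_j$, term by term. Partition the time interval and replace the channels one at a time. Uniform continuity gives convergence to the Stieltjes integral for each $j$. The total variation of each $M_j$ is at most 1 and $\sum_jw_j<\infty$, so the limit passes through the sum. □

Now fix a stack and a Markov noising process. For a coordinate $i$ at the origin and $\Lambda\in\{B_r,\mathbb T_L,\mathbb Z^3\}$, let $\xi_i^\Lambda(t)$ be the posterior mean of $x_i$ given the outputs in $\Lambda$ other than the $i$th. Write $M_{ij}(t)$ for the moments of its channel. Both $M_{ij}(t)$ and $\mathbb E\xi_i^\Lambda(t)^{2j}$ are nonincreasing, by the Markov property and Jensen's inequality. Define
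$$G_\Lambda[s,t]:=\sum_{i\text{ at }0}\sum_jw_j\int_s^t\big(1-\mathbb E(\xi_i^\Lambda)^{2j}\big)(-\mathrm dM_{ij}).$$
For $L\ge2r+2$, Eq. (3) shows that $G_{B_r}$ dominates $G_{\mathbb T_L}$ and $G_{\mathbb Z^3}$ on every interval.

The field determines its edge bits and its gadget randomness. Its entropy on $\mathbb T_L$ is therefore exactly $hL^3$ for a constant $h$. Let $I_L(W):=I(X;Y)$ on $\mathbb T_L$. Lemma 4 gives
$$G_{\mathbb T_L}[t,1]=L^{-3}I_L(W_t),\qquad G_{\mathbb T_L}[0,1]=h,\qquad G_{\mathbb Z^3}[0,1]\le h.\tag{5}$$
For the last inequality, apply the lemma to a box of side $n$ in $\mathbb Z^3$. Its entropy is at least $n^3G_{\mathbb Z^3}[0,1]$ and at most $(n+1)^3h$.

**Proposition 5 (Variational gap).** *For $L\ge2r+2$, the variational gap is $L^3\Delta_r$, where $\Delta_r=G_{B_r}[0,1]-h$.*

*Proof.* Consider one step, with $Y:=Y_{t_k}$ and $Y':=Y_{t_{k-1}}$. The optimal kernel for coordinate $i$ is the conditional law of $Y_i'$ given its window $Y_{B(i)}$. Given $(X,Y)$, the coordinates of $Y'$ are independent, and $Y_i'$ depends only on $(X_i,Y_i)$. The minimal divergence for this step is thus
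$$\sum_iI(X_i;Y_i'\mid Y_{B(i)})-I(X;Y'\mid Y).$$
The second terms sum over the steps to $hL^3$. By Eq. (4), the $i$th summand equals
$$\sum_jw_j\big(1-\mathbb E\xi_i^{B_r}(t_k)^{2j}\big)\big(M_{ij}(t_{k-1})-M_{ij}(t_k)\big).$$
These form upper Stieltjes sums of continuous nondecreasing integrands. Their infimum over grids is $L^3G_{B_r}[0,1]$. □

## B GADGETS THAT DISTINGUISH NOISE LAWS

**Lemma 6 (Ordering the two gadgets).** *Let $\mathcal A\subset\mathcal W$ be closed and contain the clean and void laws, and let $W^*\notin\mathcal A$. There is a neighborhood $U$ of $W^*$ with the following property. For every $\varepsilon\in(0,1/2)$, there are gadgets $g_{\rm e},g_{\rm p}$ of length $O(\log^3(1/\varepsilon))$ such that*

- *at each point of $\mathcal A$, either $s_{\rm p}\le\varepsilon$ or $s_{\rm e}\ge1-\varepsilon$;*
- *throughout $U$, both $s_{\rm e}\le\varepsilon$ and $s_{\rm p}\ge1-\varepsilon$.*

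*Proof.* **Step 1: two operations.** The *sum* of several gadgets splits $u$ into uniform shares with parity $u$ and encodes one share with each gadget. The *concatenation* encodes $u$ independently with each. Both are gadgets.

For a sum, the posterior means are independent and multiply, so visibilities multiply. For a concatenation, the Bhattacharyya coefficients $b_g:=\mathbb E(1-m_g^2)^{1/2}$ multiply. Since $1-s_g\le b_g\le(1-s_g)^{1/2}$, a concatenation has visibility $s$ satisfying
$$1-\prod_i(1-s_i)^{1/2}\le s\le2\sum_is_i.\tag{6}$$

**Step 2: visibilities determine the noise law.** Chernoff's theorem (Chernoff, 1952) states that the Bayes error for testing $p_0$ against $p_1$ from $n$ independent observations has $n$th root tending to $\inf_{0<\lambda<1}\int p_0^\lambda p_1^{1-\lambda}$. For a gadget, symmetry and convexity place the infimum at $\lambda=1/2$, where it equals $b_g$. The Bayes error $\mathbb E(1-|m|)/2$ is within a factor 4 of $1-\mathbb Em^2$. The visibilities of repeated concatenations of $g$ therefore determine $b_g$.

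Write $1-\sqrt{1-y}=\sum_{j\ge1}\theta_jy^j$, with $\theta_j>0$ and $\sum_j\theta_j=1$. Let $g$ be the sum of $k$ single coordinates of amplitude $a$. Then
$$1-b_g=\sum_j\theta_jM_j(\nu_a)^k.$$
As $k$ varies, these moments determine the measure $\sum_j\theta_j\delta_{M_j(\nu_a)}$. Since $M_j(\nu_a)$ is nonincreasing in $j$, the quantiles of this measure determine every $M_j(\nu_a)$. These in turn determine the symmetric measure $\nu_a$.

**Step 3: sharp thresholds.** Fix $g$ and $0<s_0<\theta<s_1<1$. Concatenate $\lceil\theta^{-k}\rceil$ copies of the $k$-fold sum of $g$. For large $k$, Eq. (6) gives visibility at most $1/16$ on $\{s_g\le s_0\}$ and at least $15/16$ on $\{s_g\ge s_1\}$.

Now replace the gadget by the concatenation of four copies of its twofold sum. This multiplies the length by 8 and reduces an error $\eta$ on either side to at most $8\eta^2$. Iterating gives error $\eta$ with length $O(\log^3(1/\eta))$.

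**Step 4: compactness.** For each $W\in\mathcal A$, Step 2 supplies $g$ with $s_g(W)\ne s_g(W^*)$. Choose $s_0<s_1$ strictly between these two values. If $s_g(W)$ is the larger, call $g$ *upper* and cover $W$ by $\{s_g>s_1\}$. Otherwise call $g$ *lower* and cover $W$ by $\{s_g<s_0\}$.

Take a finite subcover with $n$ members. Both kinds occur, because $\mathcal A$ contains the clean and void laws. Let $U$ be the set where $s_g<s_0$ for every selected upper gadget and $s_g>s_1$ for every selected lower gadget, each with its own thresholds.

Sharpen all selected gadgets to error $\eta$. Let $g_{\rm e}$ be the concatenation of the upper ones and $g_{\rm p}$ the sum of the lower ones. On $\mathcal A$, either $s_{\rm e}\ge1-\sqrt\eta$ or $s_{\rm p}\le\eta$. On $U$, we have $s_{\rm e}\le2n\eta$ and $s_{\rm p}\ge1-n\eta$. Take $\eta=\varepsilon^2/(2n)$. □

## C LOCALITY AND THE TWO-BIT DEFICIT

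**Proposition 7 (Locality in the three regimes).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. On $\mathbb T_L$, with $L\ge2r+2$, observe the cell bits $z(f)$ through independent channels of the form (1). Away from the origin, suppose that the edge and plaquette channels have second moments $s_{\rm e}$ and $s_{\rm p}$ satisfying (a), (b) or (c). The channels at the origin may be arbitrary. Then, for every cell $f$ owned by the origin,*
$$\mathbb E\Big(\mathbb E[(-1)^{z(f)}\mid\text{all outputs}]-\mathbb E[(-1)^{z(f)}\mid\text{outputs in }B_r]\Big)^2\le Ce^{-r}.\tag{7}$$

*Proof.* We may assume that $r\ge240$. All cochains below take values in $\mathbb F_2$.

**Step 1: active cells.** The output of a cell is equivalent to its reliability $R_f:=|m_f|$ and a bit $S_f$ recording its sign. By Eq. (1), it can be generated as follows. Draw $R_f$ independently of $z$, and declare $f$ *active* with probability $R_f$. Set $S_f=z(f)$ if $f$ is active, and draw a fair bit otherwise. Cells are active independently, with probability $\mathbb ER_f\in[s,\sqrt s]$, where $s=\mathbb ER_f^2$.

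Given the outputs, the posterior weight of $z$ and the active set is a product over cells. An active cell contributes $R_f\mathbf 1\{z(f)=S_f\}$, and an inactive cell contributes $(1-R_f)/2$.

**Step 2: exchanging two copies.** Take two copies of the whole system that are conditionally independent given the outputs in $B_r$. Each copy has the original law. Let $O^1,O^2$ be their full outputs, and put $\delta:=z^1+z^2$.

Call an edge cochain $\lambda$ *admissible* if

- it is supported on edges with both endpoints in $B_{r-1}$;
- $\lambda(f)=\delta(f)$ for every cell owned by the origin;
- $\lambda(f)\in\{0,\delta(f)\}$ for every cell that is active in at least one copy.

Let $\mathcal G$ be the event that an admissible cochain exists. On $\mathcal G$, choose the first one in a fixed order. Add it to both $z^1$ and $z^2$, and exchange the two activity indicators at every cell with $\lambda(f)=1$.

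This map preserves $\delta$ and the union of the active sets, so it is an involution of $\mathcal G$. It also preserves the product of the two posterior weights. Indeed, a cell with $\lambda(f)=1$ is owned by $B_r$, so its output is shared. Either it is inactive in both copies, or $\delta(f)=1$ and its two factors are exchanged.

The map exchanges the two values of each cell bit at the origin. The posterior means given $O^1$ and $O^2$ therefore differ by at most $2\Pr(\mathcal G^c\mid O^1,O^2)$. The left side of Eq. (7) is half their mean squared difference, so it is at most $2\Pr(\mathcal G^c)$.

**Step 3: sparse clusters.** Call a site of $B_r$ *bad* if it is the origin or if, in at least one copy, it owns

- an active plaquette, in regime (a);
- an inactive edge, in regime (b);
- an active edge or an inactive plaquette, in regime (c).

Within one copy, these events are independent across sites other than the origin, and each has probability at most $6\sqrt{\varepsilon_0}$.

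A *cluster* is an $\ell^\infty$-connected component of bad sites in $B_r\subset\mathbb Z^3$. Let $D_0$ be the cluster of the origin. For a cluster $D$, put $V(D):=D+\{0,1\}^3$. These vertex sets are disjoint for distinct clusters. Let $Q(D)$ be the bounding box of $V(D)$ enlarged by 1 on every side. Its $\ell^\infty$ diameter is at most $3|D|$.

Link two clusters when their boxes meet, and let $\mathcal U$ be the family of clusters connected to $D_0$ by links. Let $\mathcal S$ be the event that every cluster has diameter at most $r/10$ and every cluster of $\mathcal U$ lies in $B_{r/10}$.

If $\mathcal S$ fails, $B_r$ contains a connected set of $n\ge r/10$ sites, at least $n/7$ of them bad. For a large cluster this is immediate. Otherwise, take a chain of distinct linked clusters leaving $B_{r/10}$, and join consecutive clusters $D,D'$ using at most $3|D|+3|D'|$ additional sites.

At least $n/20$ sites of this set, other than the origin, are then bad in the same copy. A given site lies in at most $(26e)^n$ connected sets of size $n$. Hence
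$$\Pr(\mathcal S^c)\le(2r+1)^3\sum_{n\ge r/10}2\,(52e)^n(6\sqrt{\varepsilon_0})^{n/20}\le Ce^{-r}$$
for a sufficiently small absolute $\varepsilon_0$. It remains to show that $\mathcal S$ implies $\mathcal G$.

**Step 4: regimes (a) and (b).** In regime (a), let $\lambda=\delta$ on the edges of the unit cubes $x+[0,1]^3$ with $x\in D_0$, and let $\lambda=0$ elsewhere. An active plaquette has either all or none of its edges in these cubes. Thus $\lambda$ is admissible.

In regime (b), let $\lambda=\delta$ on the edges owned by $D_0$, and let $\lambda=0$ elsewhere. A cell owned by $B_r$ and active in both copies has $\delta(f)=0$. Every edge owned by $B_r$ with $\delta=1$ therefore has a bad owner. The owners of the edges of one plaquette are pairwise equal or adjacent. So if one edge of a plaquette has $\lambda=1$, all its edges with $\delta=1$ do. The same holds for the edges with $\delta=1$ in the plaquettes of the origin. Thus $\lambda$ is admissible.

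**Step 5: regime (c).** Let $\mathcal V\supset\mathcal U$ be the family of clusters whose boxes meet $B_{r/2}$. On $\mathcal S$, they stay away from the boundary of $B_r$. For $D\in\mathcal V$, let $\eta_D$ be the restriction of $\mathrm d\delta$ to the plaquettes owned by $D$.

Every plaquette owned by $B_r$ with $\mathrm d\delta=1$ has a bad owner, and the owners of the faces of one cube are pairwise equal or adjacent. Each cube therefore has an even number of faces in $\eta_D$. Equivalently, $\eta_D$ is a finite cycle in the dual lattice. Such a cycle bounds a surface inside its bounding box. Hence $\eta_D=\mathrm d\lambda_D$ for an edge cochain $\lambda_D$ supported in $Q(D)$.

The cochain $\delta+\sum_{D\in\mathcal V}\lambda_D$ sums to zero around every plaquette of the box $B_{r/2}$. On that box it is therefore the gradient $\mathrm d\phi$ of a vertex function $\phi$. Put $V:=\bigcup_{D\in\mathcal U}V(D)$ and
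$$\lambda:=\sum_{D\in\mathcal U}\lambda_D+\mathrm d(\phi\mathbf 1_V).$$
This cochain is supported in $B_{r/10+2}$, and it has three further properties.

- On plaquettes, $\mathrm d\lambda=\sum_{D\in\mathcal U}\eta_D$, which everywhere equals $0$ or $\mathrm d\delta$.
- On an edge with both endpoints in $V$, every $\lambda_{D'}$ with $D'\in\mathcal V\setminus\mathcal U$ vanishes, so $\lambda=\delta$. This covers the edges owned by $\mathcal U$ and all edges of the cells of the origin.
- An edge owned by any other cluster avoids $V$ and all boxes of $\mathcal U$, so $\lambda=0$ there.

Every active edge owned by $B_r$ has a bad owner. Thus $\lambda$ is admissible. □

We now pass from cell bits to coordinates. Suppose that $x_i$ belongs to the gadget of a cell $f$ at the origin. Given $z(f)$ and the outputs of that gadget, $x_i$ is independent of the other outputs. Its posterior mean is therefore an affine function of the posterior mean of $(-1)^{z(f)}$. The slope is at most 1 in absolute value, and both coefficients depend only on the outputs of that gadget. Deleting the $i$th output changes only a channel at the origin.

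In all three regimes, we conclude that
$$\mathbb E\big(\mathbb E[x_i\mid Y]-\mathbb E[x_i\mid Y_{B_r}]\big)^2\le Ce^{-r},\qquad\mathbb E\big(\xi_i^{\mathbb T_L}-\xi_i^{B_r}\big)^2\le Ce^{-r}.\tag{8}$$
Both bounds also hold on $\mathbb Z^3$. To see this, compare $B_r$ with a larger window $B_{r'}$ on a large torus, and let $r'\to\infty$ by martingale convergence.

**Proposition 8 (Two-bit deficit).** *If a gauge field is in regime (c) under $W$, there are numbers $\iota_r$ such that, for every $L\ge2r+2$,*
$$\big|I_L(W)-L^3\iota_r+2\log2\big|\le CL^3e^{-r/2},$$
*where $C$ is absolute.*

*Proof.* We have $I(X;Y)=I(z;Y)+I(X;Y\mid z)$, and the last term is exactly proportional to $L^3$.

For the first term, begin with ideal observations in which edges are hidden and plaquettes are exact. The kernel of $z\mapsto\mathrm dz$ is spanned by the gradients, of dimension $L^3-1$, and three winding classes. The ideal information is therefore
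$$\big(3L^3-(L^3+2)\big)\log2=(2L^3-2)\log2.$$

Interpolate linearly between the ideal and actual channel measures. All intermediate channels lie in regime (c), and each moment is monotone with total variation at most 1. Apply Lemma 4 to the cell bits, and replace each leave-one-out mean by its radius-$r$ version. By Proposition 7 and Eq. (3), the total error is at most $CL^3e^{-r/2}$. The resulting integral is $L^3$ times a number that does not depend on $L$. □

## D PROOFS OF THE SEPARATIONS

*Proof of Theorem 2.* Cover $\mathcal B$ by finitely many neighborhoods from Lemma 6. Take the corresponding gadgets with $\varepsilon=\varepsilon_0$, and stack their gauge fields. Both $\mathcal R_r$ and $\Delta_r$ are sums of nonnegative contributions from the layers.

**Step 1: upper bounds.** At every point of $\mathcal A$, each layer is in regime (a) or (b). Eq. (8) bounds $\mathcal R_r$. Since $\Delta_r=G_{B_r}[0,1]-G_{\mathbb T_L}[0,1]$, Eqs. (3) and (8) give $\Delta_r\le Ce^{-r/2}$.

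**Step 2: the variational lower bound.** Suppose that $W_{t_*}\in\mathcal B$. From now on, consider only a layer that is in regime (c) at $t_*$.

For every large $L'$, we have $G_{B_r}[t_*,1]\ge I_{L'}(W_{t_*})/L'^3$. Letting $L'\to\infty$ in Proposition 8 gives
$$G_{B_r}[t_*,1]\ge\iota_r-Ce^{-r/2}.$$
Apply the same proposition with $L=2r+2$. Then
$$\Delta_r\ge G_{B_r}[t_*,1]-G_{\mathbb T_L}[t_*,1]\ge\frac{2\log2}{(2r+2)^3}-2Ce^{-r/2}.\tag{9}$$
The constants are absolute and $\Delta_r$ is nonincreasing. Hence $\Delta_r\ge cr^{-3}$ for all $r\ge1$.

**Step 3: the risk lower bound.** Suppose that the process is regular. By Eq. (5),
$$G_{B_r}[0,1]-G_{\mathbb Z^3}[0,1]\ge\Delta_r\ge cr^{-3}.$$
By continuity, the layer is in regime (b) on some interval $[0,t_1]$ with $t_1>0$. That interval contributes $O(e^{-r/2})$ to the left side.

Let $\kappa$ be the largest value of $\int(1-m^2)^{-1}\mathrm d\nu_a=1+\sum_jM_j(\nu_a)$ over the amplitudes in use at time $t_1$. It also bounds these integrals at later times. By Eq. (3), the interval $[t_1,1]$ contributes at most
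$$\frac\kappa2\sum_{i\text{ at }0}\ \sup_{t\ge t_1}\mathbb E\big(\xi_i^{\mathbb Z^3}-\xi_i^{B_r}\big)^2.$$
For large $r$, some $i$ and $t\ge t_1$ therefore satisfy $\mathbb E(\xi-\xi')^2\ge c_1r^{-3}$, where $\xi:=\xi_i^{\mathbb Z^3}$ and $\xi':=\xi_i^{B_r}$.

Restoring the output $m$ of coordinate $i$ changes the mean $\xi$ to $(m+\xi)/(1+m\xi)$. Given all other outputs, $m$ has law $(1+m\xi)\nu_{a_i}(\mathrm dm)$. Consequently,
$$\mathcal R_r(W_t)\ge a_i^2\,\mathbb E\left[(\xi-\xi')^2\int\frac{(1-m^2)^2\,\mathrm d\nu_{a_i}}{(1+m\xi)(1+m\xi')^2}\right]\ge\frac{a_i^2c_1}{8\kappa^2}\,r^{-3}.$$
The last step uses $\int(1-m^2)^2\mathrm d\nu_{a_i}\ge\kappa^{-2}$, which follows from Jensen's inequality. Monotonicity in $r$ extends the bound to all $r\ge1$. □

**Lemma 9 (Regularity of the annealed path).** *In either version, a coordinate of $N_t$ has a symmetric unimodal density $k_t$ for $0<t<1$. For every $a>0$,*
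$$\|\partial_tk_t\|_1\le\Big(\frac C{t(1-t)}\Big)^C,\qquad\Pr(|N_t|>a)\le C_at,\qquad\Pr(|N_t|\le a)\le C_a(1-t).$$

*Proof.* The exponent in Eq. (2) is a Bernstein function of $\rho^2$. The law is thus a Gaussian scale mixture, and so is symmetric and unimodal. The schedule satisfies
$$q\asymp(1-t)^2,\qquad\beta\asymp(1-t)^{-1},\qquad q\le\gamma\le\sqrt q,\qquad q(t)/q(s)\le K(s,t)\le1.$$

Put $P:=(C/(t(1-t)))^C$. Differentiating Eq. (2) and using $1.5\le\alpha\le2$ bounds $|\partial_t\Phi|$, $|\partial_\rho\Phi|$ and $|\partial_t\partial_\rho\Phi|$ by $P(1+\rho^2)$. Also $\Phi_t(\rho)\ge|\rho|/P$ for $|\rho|\ge1$. The first claim follows from $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$.

For $t\le1/2$, we have $\Phi_t(\rho)=O(t)$ on bounded sets. The second claim follows from $\Pr(|N_t|>a)\le2\sup_{|\rho|\le2/a}\Phi_t(\rho)$.

If $q(t)\le1/2$, restrict the integral in Eq. (2) to $q(s)\le2q(t)$. This gives $\Phi_t(\rho)\ge(\log2)|\rho|/(2\sqrt{q(t)})$ for $|\rho|\ge2\sqrt{q(t)}$. Fourier inversion yields $\sup k_t\le C\sqrt{q(t)}$, which proves the third claim. □

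*Proof of Theorem 1, parts 1 and 3.* For symmetric unimodal noise $N$,
$$\int|m|\,\mathrm d\nu_a=\Pr(|N|\le a).\tag{10}$$
Lemma 9 therefore shows that each annealed path extends continuously from the clean law to the void law. Let $\mathcal A$ be the union of the two paths.

Let $\mathcal B$ be the closure in $\mathcal W$ of the symmetric stable laws, with any $\alpha\in(0,2]$, that satisfy $\Pr(|N|\le1)=1/2$. Every fixed-index process visits $\mathcal B$.

Suppose that $\mathcal A$ and $\mathcal B$ meet. By Eq. (10), the common point is an annealed law at some $t\in(0,1)$, and a sequence of stable variables converges weakly to a coordinate of $N_t$. Their characteristic exponents then converge pointwise to $\Phi_t$. Hence $\log\Phi_t(e^x)$ is a limit of affine functions of $x$, and is affine.

However, its second derivative is the variance of $\alpha(s)$ under the normalized integrand of Eq. (2). This is the spectral-curvature identity (Anonymous, 2026, Corollary 14). The variance is positive because $\alpha$ is strictly increasing. Thus $\mathcal A\cap\mathcal B=\emptyset$, and Theorem 2 applies. □

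*Proof of Corollary 3.* In the plane, put the bits on vertices and their parities on edges. Encode vertices with $g_{\rm e}$ and edges with $g_{\rm p}$. Use the sets $\mathcal A,\mathcal B$ above and take $\varepsilon=L^{-6}$ in Lemma 6. The finite cover does not depend on $\varepsilon$, so there are $O(\log^3L)$ coordinates per pixel.

Appendix A and Steps 1–4 of Proposition 7 apply unchanged, with vertices, edges and unit squares in place of edges, plaquettes and unit cubes. The annealed gap is therefore $O(L^2e^{-r/2}\log^3L)$.

Now consider a layer with $s_{\rm e}\le\varepsilon$ and $s_{\rm p}\ge1-\varepsilon$, on a torus of any side $L'$. The ideal information is $(L'^2-1)\log2$. In the interpolation of Proposition 8, a vertex contributes at most $\sum_jw_jM_j\le\varepsilon$. An edge has $1-M_j\le j\varepsilon$, so its contribution has absolute value at most $\sum_j\min\{w_j,\varepsilon/2\}\le\sqrt\varepsilon$. Hence, for a constant $\iota$,
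$$|I_{L'}-L'^2\iota+\log2|\le3L'^2\sqrt\varepsilon.$$
The derivation of Eq. (9) now gives a gap per pixel of at least $(2r+2)^{-2}\log2-6L^{-3}$. This is at least $cr^{-2}$ when $2r+2\le L$ and $L$ is large. □

## E SAMPLING ALGORITHM

Let $n:=\ell L^3$, and take a uniform grid with $N$ steps on $[\tau,1-\tau]$. Let $D_i$ be the optimal radius-$r$ denoiser at the current time. If $L<2r+2$, use the whole torus as its window.

**Algorithm 1** Sampling along the annealed marginals

1. Draw the coordinates of $y$ independently from $k_{1-\tau}$.
2. At each backward step, let $k$ and $k'$ be the current and next noise densities. For every $i$ and $x\in\{\pm1\}$, set
$$p_{i,x}:=\frac{1+xD_i(y)/a_i}{2}\Big(1-\frac{k'(y_i-a_ix)}{k(y_i-a_ix)}\Big)_+,\qquad S:=\sum_{i,x}p_{i,x}.$$
3. Select at most one pair, choosing $(i,x)$ with probability $p_{i,x}/\max\{1,S\}$. If a pair is selected, replace $y_i$ by $a_ix+\zeta$, where $\zeta$ has density proportional to $(k'-k)_+$.
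4. On reaching time $\tau$, return $(a_i\operatorname{sign}y_i)_i$.

*Proof of Theorem 1, part 2.* We compare each step with an exact kernel $P$. It draws $X$ from its joint posterior given $y$. It then keeps each residual $y_i-X_i$ independently with probability $\min\{1,k'/k\}$, and otherwise redraws it from the normalized $(k'-k)_+$. This maps the current noisy law exactly to the next one. Under the true law, the number $J$ of redrawn coordinates is binomial with parameters $n$ and $\eta:=\mathrm{TV}(k,k')$.

Let $\widehat P$ be the kernel of the algorithm. Let $\widetilde P$ be the signed kernel that omits the normalization and puts mass $1-S$ at $y$. In the variation norm,
$$\|\widehat P-\widetilde P\|=2(S-1)_+\le\|\widetilde P-P\|,$$
so $\mathrm{TV}(\widehat P,P)\le\|\widetilde P-P\|$.

First suppose that $D$ is the exact posterior mean. Then $\widetilde P-P$ is the conditional expectation of
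$$(1-J)\delta_y+\sum_{i\text{ redrawn}}\delta_{y^{(i)}}-\delta_{y'},$$
where $y'$ applies all redraws and $y^{(i)}$ applies only the $i$th. This measure vanishes for $J\le1$ and otherwise has norm at most $2J(J-1)$. Its expected norm is thus at most $2n^2\eta^2$. Using the local denoiser adds at most $2\sum_i\mathbb E|D_i-\mathbb E[X_i\mid Y]|/a_i$, which is at most $Cne^{-r/2}$ by Eq. (8).

By Lemma 9, initialization and final rounding cost $O(n\tau)$, and every step has $\eta\le(C/\tau)^C/N$. Telescoping over the steps bounds the total variation error by
$$Cn\tau+\frac{2n^2(C/\tau)^{2C}}N+CNne^{-r/2}.$$
Choose $\tau$ to be a small multiple of $\varepsilon/n$, then $N=\mathrm{poly}(n/\varepsilon)$, and finally $r=O(\log(L/\varepsilon))$. Each term is then at most $\varepsilon/3$. □
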